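\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}

\title{Batch Reuse without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods such as dual-free SDCA minimize an average of $n$ smooth functions by
visiting each function many times. We ask what the repeated visits achieve when
each function is the average loss on a batch of $b$ random examples, and only the
expected loss is convex. We prove that, in high dimension, the excess risk can
remain of order $1/(n\log(nb))^2$ however often the batches are revisited, and we
give an algorithm that matches this bound for large batches. Thus a batch is worth
only a logarithmic number of gradient steps. With $m$ examples, no number of
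epochs attains the rate $1/\sqrt m$ once $b\gg m^{3/4}\log m$, whereas for convex
losses every batch size attains it.
\end{abstract}

\section{Introduction}

A standard way to learn from $m=nb$ examples is to divide them into batches
$S_1,\ldots,S_n$ of size $b$ and to run a finite-sum method on
\[
P(w)=\frac1n\sum_{i=1}^n\phi_i(w)+\frac\lambda2\|w\|^2~,\qquad
\phi_i(w)=\frac1b\sum_{z\in S_i}\ell(w,z)~.
\]
A batch may be a fixed mini-batch, or the data of a machine that reports only
aggregated gradients. The goal is a small expected loss $F(w)=\E_z\,\ell(w,z)$.
If the losses are convex, the division into batches has no statistical cost. The
minimizer of $P$ has excess risk $O(1/\sqrt m)$ for a suitable $\lambda$
\cite{SSSS}, and Stochastic Dual Coordinate Ascent (SDCA) converges to it for
every $n$.

Shalev-Shwartz \cite{S15} gave a dual-free version of SDCA that converges
linearly for non-convex $\phi_i$, provided that their average is convex. For
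optimization, then, individual convexity affects only the running time. For
learning, the corresponding assumption is that $F$ is convex. Under it, a single
pass of an accelerated method has excess risk $O(1/n^2+1/\sqrt m)$
\cite{Lan,Cotter}. The first term looks like an optimization error, which further
passes should remove.

We show that they cannot. There are smooth losses with convex $F$ on which the
excess risk stays at $\Omega(1/(n\log m)^2)$, for any number of iterations and
any way of mixing the gradients of the batches. Conversely, a large batch can
safely be used for $\Omega(\log b)$ steps. Together, these bounds determine the
best rate for every batch size up to logarithmic factors, and up to constants
unless $n^3<b<n^{3.01}$.

\paragraph{Related work:}
The optimization of convex sums of non-convex functions was developed further in
\cite{S16,KatyushaX,ZhouGu}. For convex losses, the benefit of reusing a batch
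is shown in \cite{Wang,Echo}. The familiar $1/n^2$ lower bound for mini-batch
methods \cite{Nesterov,Graph} limits the number of sequential queries, so it does
not apply to many passes. The recent lower bound of \cite{Chen} for non-convex
objectives permits reuse, but also counts queries.

Closest to our work are two papers on a single batch. Amir et al.\ \cite{Amir}
show that full-batch methods need $\Omega(1/\varepsilon^4)$ steps to reach excess
risk $\varepsilon$ on non-smooth convex losses. That obstacle disappears with
more steps. Kale et al.\ \cite{Kale} assume, as we do, that only $F$ is convex.
They show that every fixed regularizer fails on some problem, and that gradient
descent can have excess risk $\tilde\Omega(m^{-5/12})$. See also \cite{Burla} on
the failure of empirical risk minimizers. Several batches pose a new difficulty,
since the learner can use one batch to correct the overfitting of another.

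The idea of recording the sample in the iterate, where later gradients can read
it, appears in \cite{Amir,Schliserman} and, in another form, in adaptive data
analysis \cite{HU}. We also use Nesterov's chain \cite{Nesterov}, with the flat
region and random embedding of \cite{WS}. Our upper bound combines the analysis
of \cite{Lan} with a stability argument in the style of \cite{HRS}.

\section{Learning from $n$ Batches}

A loss $\ell:\reals^d\times Z\to\reals$ and a distribution on $Z$ form an
\emph{admissible problem} if each $\ell(\cdot,z)$ is $1$-smooth and $1$-Lipschitz,
and $F$ is convex. The $m$ examples are i.i.d., and the excess risk is
\[
\err(w)=F(w)-\min_{\|u\|\le1}F(u)~.
\]
By rescaling, all our bounds are multiplied by $LB^2$ for $L$-smooth,
$LB$-Lipschitz losses and comparators of norm at most $B$.

The learner accesses the sample through the functions $\phi_1,\ldots,\phi_n$. It
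is a \emph{span method} if each query point, and its output, lies in the span of
the gradients received earlier. For example, dual-free SDCA picks $i$, computes
$v=\nabla\phi_i(w)+\alpha_i$, and subtracts multiples of $v$ from $w$ and from
$\alpha_i$. Started at zero, it is a span method. So are SGD, SAG, SAGA, SVRG and
their accelerated variants, for all step sizes and all $\lambda$.

Our upper bound uses the following span method, in which $\mathrm{Proj}$ is the
projection onto the unit ball.

\begin{center}
\fbox{\begin{minipage}{0.8\linewidth}
\begin{center}\textbf{\texttt{Accelerated Batch Reuse($\tau$)}}\end{center}
\textbf{Input:} Functions $\phi_1,\ldots,\phi_n$, number of steps per batch $\tau$\\
\textbf{Initialize:} $w_0=v_0=0$\\
\textbf{For} $t=1,\ldots,T=n\tau$\\
\hspace*{1.5em}$u_t=\frac{t-1}{t+1}w_{t-1}+\frac2{t+1}v_{t-1}$ and
$g_t=\nabla\phi_{\lceil t/\tau\rceil}(u_t)$\\
\hspace*{1.5em}$v_t=\mathrm{Proj}(v_{t-1}-\frac t4g_t)$\\
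\hspace*{1.5em}$w_t=\frac{t-1}{t+1}w_{t-1}+\frac2{t+1}v_t$\\
\textbf{Output:} $w_T$
\end{minipage}}
\end{center}

\section{Analysis}

Our main theorem says that the gradients of all the batches can be trapped in one
subspace that contains no good predictor. Below, $c>0$ is an absolute constant.

\begin{theorem}\label{thm:main}
For all $n,b\ge1$ there is an admissible problem for which, with probability at
least $0.99$ over the sample, some linear subspace $W$ satisfies
\[
\nabla\phi_i(w)\in W\quad\text{and}\quad\err(w)\ge\frac{c}{n^2\log^2(2m)}
\qquad\text{for all }w\in W,~i\in[n]~.
\]
In particular, this lower bound holds for every iterate of every span method, and
for the limits of its iterates.
\end{theorem}

The bound extends to arbitrary algorithms if the oracle has finite precision,
however fine. A \emph{$\zeta$-accurate oracle} answers a query $(i,w)$ with
$\phi_i(w)$ and $\nabla\phi_i(w)$, each up to an error of norm at most $\zeta$.

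\begin{theorem}\label{thm:general}
For all $n,b,Q\ge1$ and $\zeta>0$ there is a dimension $d$ such that the following
holds. For every randomized algorithm that makes at most $Q$ queries, there are an
admissible problem on $\reals^d$ and a $\zeta$-accurate oracle for which its
output satisfies $\err(\hat w)\ge c/(n^2\log^2(2m))$ with probability at least
$0.9$.
\end{theorem}

Only the dimension depends on $Q$ and $\zeta$. The next theorem shows that the
logarithmic gain over a single pass is real.

\begin{theorem}\label{thm:upper}
Let $b\ge25n^3$, and let $\tau$ be the largest integer with
$\tau^3\,25^\tau\le b/n^3$. On every admissible problem, Accelerated Batch Reuse
satisfies
\[
\E[\err(w_T)]=O\left(\frac1{n^2\log^2(b/n^3)}\right)~.
\]
The same holds with a $\zeta$-accurate oracle if $\zeta$ is small enough in terms
of $n$ and $b$.
\end{theorem}

\subsection{The largest useful batch}

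Every learner has worst-case expected excess risk $\Omega(1/\sqrt m)$ \cite{NY}.
The method of \cite{Lan} needs only a smooth convex $F$ and unbiased gradients,
and in one pass it gives $O(1/n^2+1/\sqrt m)$. Combined with our theorems, the
best dimension-free rate is
\[
\Theta\left(\frac1{\sqrt m}\right)~\text{ if }b\le n^3~,\qquad
\Theta\left(\frac1{n^2\log^2(2b)}\right)~\text{ if }b\ge n^{3.01}~.
\]
In between, the bounds differ by at most $O(\log^2m)$. The rate $1/\sqrt m$ is
therefore attainable if $b\le m^{3/4}$, and only if $b=O(m^{3/4}\log m)$.

Strong convexity does not help. The sub-optimality of $w$ for
$F+\frac\lambda2\|\cdot\|^2$ is at least $\err(w)-\lambda/2$. To bring it down to
$\lambda$ one needs $\Omega(\sqrt{1/\lambda}/\log m)$ batches. For convex losses,
one batch of $O(1/\lambda^2)$ examples suffices \cite{SSSS}.

Our construction has dimension exponential in a polynomial of $m$. We do not know
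whether polynomial dimension suffices, or whether Theorem~\ref{thm:general} holds
with $\zeta=0$.

\section{Proofs}

We first outline the lower bound. The expected loss is close to a convex chain in
variables $y_0,\ldots,y_k$. Each $y_j$ is accompanied by a \emph{fingerprint}
$\xi_j$, whose coordinates record which batches were used to reach it. On $W$ the
two are tied by a linear equation, so the learner cannot obtain $y_j$ without a
fingerprint. The required size of the fingerprint grows by a constant factor with
each $j$. An example that appears in a fingerprint maintains this growth. Doing so
takes a non-convex loss, but any given fingerprint names a tiny fraction of $Z$,
so $F$ is hardly affected. A new batch must behave almost like $F$. It shrinks the
fingerprint by a factor polynomial in $m$, and adds its own name. This can happen
only $n$ times, so after $O(n\log m)$ links the fingerprint dominates $y_j$.

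The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. We write
$a_\pm=\max\{\pm a,0\}$. Hessians are taken of functions with locally Lipschitz
gradients, and statements about them hold almost everywhere. Set
\[
\epsilon=(2m)^{-C_0},\quad \eta=5000m^5\epsilon,\quad q=\sqrt{33/32},\quad
k=2\lceil4n\log_q(1/\epsilon)\rceil,\quad R=10k^{3/2},\quad \mu=\frac1{4k(k+1)}~.
\]
Here $C_0$ is a large absolute integer, on which the hidden constants do not
depend. Since $k=O(C_0n\log(2m))$, we can make $\sqrt\eta\,k^4$ smaller than any
given constant, for all $n$ and $b$ at once.

Let examples be uniform on a set $Z$ of size $m^2/\epsilon$. They are distinct
with probability at least $1-\epsilon\ge0.99$. We assume this from now on, and
write $S=\bigcup_iS_i$.

A \emph{history} is a sequence $\omega=(T_1,\ldots,T_t)$ of length
$|\omega|=t\in\{0,\ldots,n\}$, whose terms are disjoint subsets of $Z$ with between
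$1$ and $m$ elements each. We write $z\in\omega$ if $z$ belongs to one of the
terms, and $\omega T$ for $\omega$ followed by $T$. A \emph{key} is either a
history or a pair $(\omega,z)$ with $z\notin\omega$. Let $\omega+z$ denote the key
$\omega$ if $z\in\omega$, and the key $(\omega,z)$ otherwise. Let $\mathcal K$ be
the set of keys, and define $h\in\reals^{\mathcal K}$ by
\[
h(\omega)=\epsilon^{-2|\omega|}~,\qquad h(\omega,z)=\epsilon^{-2|\omega|-1}~.
\]
A history is \emph{valid} if each of its terms is a union of batches. A pair
$(\omega,z)$ is valid if $\omega$ is valid and $z\in S$, which forces
$|\omega|<n$. Let $\bar U\subset\reals^{\mathcal K}$ consist of the vectors
supported on valid keys. Permutations of $Z$ act on keys. Let $U$ consist of the
vectors of $\bar U$ that are fixed by all permutations within batches.

Finally, let $E=(\reals\times\reals^{\mathcal K})^{k+1}$, with points
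$x=(x_0,\ldots,x_k)$ and $x_j=(y_j,\xi_j)$, and let
\[
W=\{x\in E:~\xi_j\in U\text{ and }y_j=q^{-j}h^\top\xi_j\text{ for all }j\}~.
\]
Define $\bar W$ in the same way from $\bar U$. These subspaces depend on the
sample, but the losses constructed below do not.

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma gives a function whose gradient reads a valid fingerprint and
writes another one.

\begin{lemma}\label{lem:H}
There are convex, positively $2$-homogeneous functions
$H_z:\reals^{\mathcal K}\to[0,\infty)$, $z\in Z$, whose gradients are Lipschitz
and have non-negative entries, such that $H_{\pi z}(\pi\xi)=H_z(\xi)$ for all
permutations $\pi$ of $Z$, and:
\begin{enumerate}
\item[(a)] $\nabla^2H_z\preceq M_z$ for matrices $M_z$ with $M_z\preceq2I$ and
$\E_zM_z\preceq2\eta I$.
\item[(b)] If $z\in S$, $\xi\in U$ and $\theta\ge0$, then
$\nabla H_z(\xi-\theta h)\in\bar U$.
\item[(c)] If $z\in S$ and $\xi\in U$, then $h^\top\nabla H_z(\xi)\ge h^\top\xi$.
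\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z$ and let $\gamma=1/(16m^2)$. For each history $\omega$ put
\[
A_\omega(\xi)=\tfrac12\,\xi(\omega)_+^2~\text{ if }z\in\omega~,\qquad
A_\omega(\xi)=\tfrac\epsilon2\,(\xi(\omega)+\xi(\omega,z))_+^2~\text{ if }z\notin\omega~.
\]
If $|\omega|<n$, define for each $T$ such that $\omega T$ is a history the linear
forms
\[
s_T(\xi)=|T|^{-1/2}\sum_{z'\in T}\xi(\omega,z')~,\qquad
s'_T(\xi)=s_T(\xi)+\gamma\,\big(s_T(\xi)+\xi(\omega T+z)\big)~.
\]
They have non-negative coefficients and norm at most $2$. Let $\sigma$ be the
maximum of $0$ and all these forms, and let $s^*=\max\{0,\max_Ts_T\}\le\sigma$. Put
\[
B_\omega(\xi)=\min_{\xi'}\Big[\tfrac12\sigma(\xi')^2+\tfrac2\gamma\|\xi-\xi'\|^2\Big]~,
\qquad
H_z=\sum_\omega A_\omega+\frac{2m\epsilon}\gamma\sum_{|\omega|<n}B_\omega~.
\]
The Moreau envelope $B_\omega$ is convex and $(4/\gamma)$-smooth. Let $\xi'$ be
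the minimizer and $\sigma'=\sigma(\xi')$. If $\sigma(\xi)=0$ then
$\nabla B_\omega(\xi)=0$. Otherwise $\sigma'>0$, and the optimality condition gives
$\nabla B_\omega(\xi)=\sigma'g$ and $\xi-\xi'=\gamma\sigma'g/4$. Here $g$ is a
convex combination of the coefficient vectors of the \emph{active} forms, namely
those that equal $\sigma'$ at $\xi'$. Since $g\ge0$ and $\|g\|\le2$,
\begin{equation}\label{eq:active}
s(\xi)~\ge~\sigma'~\ge~\sigma(\xi)/(1+\gamma)\qquad\text{for every active form }s~.
\end{equation}
The properties listed before (a) are now clear.

(a) Each coordinate appears in at most one $A_\omega$ and at most two $B_\omega$.
So we may take $M_z=\Pi_z+\eta I$, where $\Pi_z$ projects onto the coordinates
$\omega$ with $z\in\omega$. A history contains at most $m^2$ points, hence
$\E\Pi_z\preceq\epsilon I$.

(b) Evaluate everything at $\xi-\theta h$, whose coordinates at invalid keys are
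non-positive. If $\omega$ is invalid, then so are all the keys in $A_\omega$ and
$B_\omega$, and both gradients vanish. Let $\omega$ be valid. The keys in
$A_\omega$ are then valid, and so are those in $s_T$ and $s'_T$ when $T$ is a
union of batches. It remains to show that no other $T$ has an active form when
$\sigma>0$.

Take such a $T$, with $l=|T|$. We claim that $s_T\le(1-2\gamma)s^*$. If $T$
contains a point outside $S$, deleting it shows that
$\sqrt l\,s_T\le\sqrt{l-1}\,s^*$. Otherwise $T$ splits a batch, and the
coordinates $(\omega,z')$ are equal for all $z'$ in that batch. Adding one point
of the batch to $T$, or deleting one, shows that
\[
2\sqrt l\,s_T~\le~(\sqrt{l+1}+\sqrt{l-1})\,s^*~\le~2\sqrt l\,\big(1-\tfrac1{8l^2}\big)s^*~.
\]
The claim follows in both cases. The key $\omega T+z$ is invalid, so $s_T$ and
$s'_T$ are both at most $(1+\gamma)(1-2\gamma)\sigma<\sigma/(1+\gamma)$. By
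\eqref{eq:active}, neither is active.

(c) Write $\beta(\kappa)=h(\kappa)\xi(\kappa)$ for each key $\kappa$. As
$\epsilon h(\omega,z)=h(\omega)$, in both cases of the definition
\begin{equation}\label{eq:A}
h^\top\nabla A_\omega(\xi)~\ge~\beta(\omega)_+-\epsilon\,\beta(\omega+z)_-~.
\end{equation}
For $B_\omega$, let $D=\max_T\xi(\omega T+z)_-$ and suppose that $s^*(\xi)>2D$.
By \eqref{eq:active}, every $T$ has
$\xi'(\omega T+z)\ge-D-\gamma\sigma'/2>-\sigma'$. So no form $s_T$ is active, since
otherwise $s'_T(\xi')>\sigma'$. The entries of $\nabla B_\omega(\xi)$ at the keys
$\omega T+z$ therefore sum to $\gamma\sigma'\ge\gamma s^*(\xi)/2$. Whether or not
$s^*(\xi)>2D$, they sum to at least $\frac\gamma2(s^*(\xi)-2D)$. At these keys
$h\ge\epsilon^{-2|\omega|-2}$. Also, singletons $T$ show that
$m\,s^*(\xi)\ge\sum_{z'}\xi(\omega,z')_+$. Hence
\begin{equation}\label{eq:B}
\frac{2m\epsilon}\gamma\,h^\top\nabla B_\omega(\xi)~\ge~
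\sum_{z'}\beta(\omega,z')_+-2m\epsilon\sum_T\beta(\omega T+z)_-~.
\end{equation}
Sum \eqref{eq:A} and \eqref{eq:B} over $\omega$. For each valid key, the positive
part of $\beta$ is added once, and the negative part is subtracted with weight at
most $(2m+1)\epsilon\le1$. So the sum is at least $\sum_\kappa\beta(\kappa)=h^\top\xi$.
\end{proof}

Next we construct substitutes for the function $a_+$ whose gradients carry a
fingerprint. Given $z$ and a positive multiple $h'$ of $h$, define for $K\in\{2,4\}$
\begin{equation}\label{eq:N}
N_K(a,\xi)=\min_{\theta\ge0}\Big[\tfrac12(a+\theta)^2+K\,H_z(\xi-\theta h')\Big]~,
\qquad p=\sqrt{2N_2}~,\quad\tilde p=\sqrt{2N_4}~.
\end{equation}

\begin{lemma}\label{lem:p}
Let $\nu=2(\xi^\top M_z\xi)^{1/2}$ and $c_1=1/144$. Parts (a) and (b) hold for both
$p$ and $\tilde p$.
\begin{enumerate}
\item[(a)] $a_+\le p\le a_++\nu$. Where $p>0$, we have $\|\nabla p\|\lesssim1$ and
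$\|p\nabla^2p\|\lesssim1$.
\item[(b)] Where $p\ge c_1$, we have $\nabla p=(1,0)+O(\nu)$ and
$p\nabla^2p=B+O(\nu)$, for a matrix $B$ that acts only on $\xi$ and satisfies
$0\preceq B\preceq4M_z$.
\item[(c)] Let $z\in S$, $\xi\in U$ and $(a',\xi')=\nabla N_K(a,\xi)$. Then
$\xi'\in\bar U$. Moreover, $a'=h'^\top\xi'$ unless
\begin{equation}\label{eq:exception}
a>2(h'^\top\xi)_+\qquad\text{and}\qquad a^2\ge p^2-\tilde p^2/2~.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The bracket in \eqref{eq:N} is jointly convex, so $N=N_K$ is convex. For each fixed
$\theta$ the Hessian of the bracket is at most $\mathrm{diag}(1,4M_z)$, and such
an upper bound is preserved by taking a minimum. Hence $N$ is $8$-smooth, with
$0\preceq\nabla^2N\preceq\mathrm{diag}(1,4M_z)$.

(a) Taking $\theta=a_-$ and using the monotonicity of $H_z$ gives
$0\le N-\frac12a_+^2\le\frac12\nu^2$. The other claims follow from
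$\|\nabla N\|^2\le16N$, $\nabla p=\nabla N/p$ and
$p\nabla^2p=\nabla^2N-\nabla p\nabla p^\top$.

(b) By (a) we may assume $\nu\le c_1/2$, and then $a\ge c_1/2$. The bounds on $N$
show that $\nabla N(a,0)=(a,0)$. Smoothness and convexity then give
$\|\nabla N(a,\xi)-(a,0)\|^2\le16(N-\frac12a^2)\le8\nu^2$, which yields the first
claim. Since $N$ is positively $2$-homogeneous,
$\nabla^2N\cdot(a,\xi)=\nabla N$. The bounds on $\nabla^2N$ give
$\|\nabla^2N\cdot(0,\xi)\|^2\le8\nu^2$. Therefore
$\nabla^2N\cdot(1,0)=(1,0)+O(\nu)$. The second claim follows, with $B$ the
$\xi\xi$ block of $\nabla^2N$.

(c) At the optimal $\theta$ we have $a'=a+\theta$ and
$\xi'=K\nabla H_z(\xi-\theta h')$, which lies in $\bar U$ by
Lemma~\ref{lem:H}(b). The derivative of the bracket in $\theta$ is
$a'-h'^\top\xi'$. If it is not zero, then it is positive and $\theta=0$. In that
case Lemma~\ref{lem:H}(c) gives $a>2h'^\top\nabla H_z(\xi)\ge2(h'^\top\xi)_+$.
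By convexity of $H_z$,
\[
N_4~\ge~\min_{\theta\ge0}\big[\tfrac12(a+\theta)^2+4H_z(\xi)-2a\theta\big]
~\ge~4H_z(\xi)~\ge~2N_2-a^2~.\qedhere
\]
\end{proof}

We now build one link of the chain. Fix an even, convex, $C^\infty$ function $\rho$
that vanishes on $[-1,1]$, with $\rho''\le1$ everywhere and $\rho''=1$ outside
$[-2,2]$.

\begin{lemma}\label{lem:link}
For each $j\in[k]$ there are $O(1)$-smooth functions $\Lambda_{j,z}$ of
$X=(x_{j-1},x_j)$ that vanish near $0$, have the permutation symmetry of $H_z$,
and satisfy:
\begin{enumerate}
\item[(a)] $|\E_z\Lambda_{j,z}-\rho(y_{j-1}-y_j)|\lesssim\sqrt\eta\,\|X\|^2$ and
$\E_z\nabla^2\Lambda_{j,z}\succeq-O(\sqrt\eta\,(1+\|X\|))\,I$.
\item[(b)] If $z\in S$ and $x\in W$, then $\nabla\Lambda_{j,z}(x)\in\bar W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=(y_{j-1},y_j)$ and $g(Y)=\rho(y_{j-1}-y_j)$, and take $h'=q^{-(j-1)}h$.
For $v\in\reals^2$ let $p_v$ and $\tilde p_v$ be the functions $p$ and $\tilde p$
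evaluated at
\[
a=v^\top Y~,\qquad\xi=v_1\xi_{j-1}+q\,v_2\xi_j~.
\]
Let $e$ range over the four vectors $(\pm1,0)$ and $(0,\pm1)$. Let $e^\perp$ be $e$
rotated by a right angle, and put $e^+=e+e^\perp/4$ and $r=\max_ep_e$.

Fix $C^\infty$ functions $\chi,\chi_1:[0,\infty)\to[0,1]$. The first equals $1$ on
$[0,1]$ and $0$ on $[1.2,\infty)$. The second equals $1$ on $[\frac12,\frac32]$
and $0$ outside $[\frac14,2]$. Let the weights $\pi_e$ sum to $1$ and be
proportional to $\prod_{e'\ne e}\chi(p_{e'}/p_e)$. Define
\[
\Lambda_{j,z}=\sum_e\pi_e\;\chi_1\Big(\frac{p_{e^+}}{p_e}\Big)\,
\chi\Big(\frac{\tilde p_{e^+}}{p_{e^+}}\Big)\;
g\big(p_e\,e+4(p_{e^+}-p_e)\,e^\perp\big)~,
\]
where a product with a vanishing denominator is zero.

The right side is a fixed function $\Gamma$ of the twelve variables
$p_e,p_{e^+},\tilde p_{e^+}\ge0$, which we list as $P_1,\ldots,P_{12}$. On the
support of its $e$-th term,
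\begin{equation}\label{eq:support}
r/2\le p_e\le r~,\qquad r/8\le p_{e^+}\le2r~,\qquad\tilde p_{e^+}\le1.2\,p_{e^+}~.
\end{equation}
There the argument of $g$ has norm at most $9r$, so $\Gamma=0$ when $r\le1/18$.
The factors in front of $g$ are $0$-homogeneous, with derivatives of order $i$
bounded by $O(r^{-i})$. Moreover, $\Gamma$ is locally independent of any variable
smaller than $r/8$. It follows that $\Gamma$ is $C^\infty$, that its second and
third derivatives are $O(1)$, that $|\partial_l\Gamma|\lesssim P_l$, and that every
derivative involving $P_l$ vanishes unless $P_l\ge c_1$. The chain rule gives
\begin{equation}\label{eq:chain}
\nabla^2\Lambda_{j,z}=\sum_{l,l'}\partial_{ll'}\Gamma\;\nabla P_l\nabla P_{l'}^\top
+\sum_l\partial_l\Gamma\;\nabla^2P_l~,
\end{equation}
which is $O(1)$ by Lemma~\ref{lem:p}(a).

(a) Suppose first that $\xi_{j-1}=\xi_j=0$. Then $p_v=\tilde p_v=(v^\top Y)_+$.
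Whenever $\pi_e>0$, both cutoffs equal $1$ and the argument of $g$ is $Y$. Thus
$\Lambda_{j,z}=g(Y)$.

In general, put $\bar\nu^2=\xi_{j-1}^\top M_z\xi_{j-1}+\xi_j^\top M_z\xi_j$. By
Lemma~\ref{lem:p}(a), each $P_l$ is within $O(\bar\nu)$ of its value at zero
fingerprints. Hence $|\Lambda_{j,z}-g(Y)|\lesssim\bar\nu\|X\|$. By
Lemma~\ref{lem:p}(b) and the bound on third derivatives, the first sum in
\eqref{eq:chain} is within $O(\bar\nu)$ of its value at zero fingerprints, which
is $\nabla^2g(Y)\succeq0$. By the same lemma, the second sum is at least
$-O(\bar\nu)I-O(1)\,\mathrm{diag}(0,M_z,0,M_z)$. To finish, use
$\E M_z\preceq2\eta I$ and $\E\bar\nu\le\sqrt{2\eta}\,\|X\|$.

(b) A gradient $(a',\xi')$ with respect to $(a,\xi)$ becomes $v_1(a',\xi')$ in block
$j-1$ and $v_2(a',q\xi')$ in block $j$. This vector lies in $\bar W$ if
$\xi'\in\bar U$ and $a'=h'^\top\xi'$. By Lemma~\ref{lem:p}(c), it therefore
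suffices to rule out \eqref{eq:exception} for each variable with
$\partial_l\Gamma\ne0$. For $x\in W$ we have $\xi\in U$ and
\[
h'^\top\xi~=~v_1y_{j-1}+q^2v_2y_j~=~a+v_2y_j/32~.
\]
If $v=e$, this equals $a$ or $q^2a$, so the first inequality of
\eqref{eq:exception} fails. If $v=e^+$, then \eqref{eq:support} holds. Suppose
that \eqref{eq:exception} holds too. Then $a>0$, and its second inequality gives
$a\ge p_{e^+}/2\ge r/16\ge|y_j|/16$, where the last step uses
Lemma~\ref{lem:p}(a). So $h'^\top\xi\ge a/2$, which contradicts the first
inequality.
\end{proof}

We can now define the losses. Put
\[
\psi_z(x)=-y_0-\epsilon\,\xi_0(\emptyset,z)+\sum_{j=1}^k\Lambda_{j,z}(x)~,\qquad
\psi_{S_i}=\frac1b\sum_{z\in S_i}\psi_z~.
\]
Each block belongs to at most two links, so $\psi_z$ is $O(1)$-smooth. For $z\in S$
the gradient of the linear part lies in $\bar W$, because
$h(\emptyset,z)=1/\epsilon$. With Lemma~\ref{lem:link}(b), this shows that
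$\nabla\psi_{S_i}$ maps $W$ into $\bar W$. Permutations within batches preserve
$\psi_{S_i}$ and fix each $x\in W$, so they also fix $\nabla\psi_{S_i}(x)$. Hence
\begin{equation}\label{eq:invariant}
\nabla\psi_{S_i}(x)\in W\qquad\text{for all }x\in W,~i\in[n]~.
\end{equation}
Let $J:E\to\reals^d$ be a linear isometry. Since $\psi_z(0)=0$ and
$\|\nabla\psi_z(0)\|\le2$, the function $\chi(\|x\|/3R)\,\psi_z(J^\top x)$ on
$\reals^d$ is $C_1$-smooth for an absolute $C_1\ge1$. Define $\Omega$ by
$\Omega(0)=\Omega'(0)=0$, with $\Omega''=\mu$ on $[0,2R]$, $\Omega''=4C_1$ on
$(2R,4R]$, and $\Omega''=0$ afterwards. For a large absolute $C_2$, set
\[
f_z(x)=\chi\Big(\frac{\|x\|}{3R}\Big)\psi_z(J^\top x)+\Omega(\|x\|)~,\qquad
\ell(w,z)=\frac{f_z(Rw)}{C_2R^2}~.
\]

\begin{lemma}\label{lem:risk}
This problem is admissible. There is a point $x^*\in E$, not depending on $J$ or
on the sample, with $\|x^*\|\le R$ and $\mathrm{dist}(x^*,W)\ge k^{3/2}/2$, such that
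\[
\|Rw-Jx^*\|\ge k^{3/2}/4\quad\Longrightarrow\quad\err(w)\gtrsim1/k^2~.
\]
\end{lemma}

\begin{proof}
The function $f_z$ is $O(1)$-smooth and $O(R)$-Lipschitz, as required. Let
$f=\E f_z$. The eigenvalues of the Hessian of $\Omega(\|x\|)$ are
$\Omega''(\|x\|)$ and $\Omega'(\|x\|)/\|x\|$, which are non-negative. For
$\|x\|\le3R$ they are at least $\mu$, while Lemma~\ref{lem:link}(a) gives
$\E\nabla^2\psi_z\succeq-O(\sqrt\eta R)I\succeq-\mu I$. For $3R\le\|x\|\le4R$ they
are at least $C_1$. Beyond $4R$ the cutoff vanishes. So $f$ is convex.

Let $G(y)=-y_0+\sum_j\rho(y_{j-1}-y_j)$, and let $y^*$ minimize
$G(y)+\frac\mu2\|y\|^2$. Taking absolute values of the coordinates does not
increase this function, so $y^*\ge0$. Put $d_j=\rho'(y^*_{j-1}-y^*_j)$, with
$d_0=1$ and $d_{k+1}=0$. Optimality reads $d_j-d_{j+1}=\mu y^*_j$. Thus the average
of the $y^*_j$ is $4k$, and $d_j\in[0,1]$. The latter gives
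$|y^*_{j-1}-y^*_j|\le3$, so $k\le y^*_j\le7k$. Let $x^*$ have blocks $(y^*_j,0)$.
Then $\|x^*\|\le R$.

Consider the function $G(y)+\frac\mu2\|x\|^2$ on $\reals^d$, where $y$ is read from
$J^\top x$. It is $\mu$-strongly convex, with minimizer $Jx^*$. By
Lemma~\ref{lem:link}(a), it is within $O(\sqrt\eta R^2)\le10^{-4}$ of $f$ on the
ball of radius $2R$. So at distance exactly $k^{3/2}/4$ from $Jx^*$ we have
\[
f(x)-f(Jx^*)~\ge~\mu k^3/32-2\cdot10^{-4}~\ge~k/300~.
\]
By convexity, the same holds at larger distances. Dividing by $C_2R^2$ gives the
implication.

Finally, a valid history is determined by the position, if any, of each batch in
it. So there are at most $(m+1)(n+1)^n\le\epsilon^{-n-1}$ valid keys, and
$|h^\top\xi|\le\epsilon^{-4n}\|\xi\|$ on $U$. By the choice of $k$, every $x\in W$
has $|y_j|\le\|\xi_j\|$ for $j\ge k/2$. Each such block contributes at least
$(y^*_j)^2/2\ge k^2/2$ to $\|x-x^*\|^2$.
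\end{proof}

To conclude the proof of Theorem~\ref{thm:main}, take $J=I$. The gradient
$\nabla\phi_i(w)$ is a linear combination of $w$ and $\nabla\psi_{S_i}(Rw)$, so by
\eqref{eq:invariant} it lies in $W$ whenever $w$ does. By Lemma~\ref{lem:risk},
$\err(w)\gtrsim1/k^2$ on $W$, and $k=O(C_0n\log(2m))$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Choose the isometry $J$ uniformly at random, and let $\Pi$ be the orthogonal
projection of $E$ onto $W$. Define $\tilde\phi_i$ like $\phi_i$, but with
$\psi_{S_i}(\Pi J^\top x)$ in place of $\psi_{S_i}(J^\top x)$. The two functions
coincide for $\|w\|\ge4$. For $\|w\|\le4$, smoothness and \eqref{eq:invariant} show
that their values and gradients differ by $O(\Delta(w))$, where
$\Delta(w)=\|(I-\Pi)J^\top w\|$. Our oracle answers according to $\tilde\phi_i$
whenever that answer is $\zeta$-accurate, and exactly otherwise.

Consider the run in which all answers come from the $\tilde\phi_i$. It is
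determined by the sample, the algorithm's coins, and the restriction of $J$ to $W$.
Given these, the restriction of $J$ to $W^\perp$ is a uniform isometry into
$(JW)^\perp$. Hence each query or output $w$ of this run with $\|w\|\le4$ has
\[
\E[\Delta(w)^2]~\le~\frac{16\dim E}{d-\dim E}~.
\]
Take $d$ large, and apply Markov's inequality to these at most $Q+1$ points. With
probability at least $0.99$, all the answers are $\zeta$-accurate, so this run is
the real one, and either $\|\hat w\|>4$ or $\Delta(\hat w)\le1/40$. In the first
case $\|R\hat w-Jx^*\|\ge3R$. In the second,
\[
\|R\hat w-Jx^*\|~\ge~\|(I-\Pi)x^*\|-R\,\Delta(\hat w)~\ge~k^{3/2}/4~.
\]
By Lemma~\ref{lem:risk}, $\err(\hat w)\gtrsim1/k^2$ with probability at least
$0.98$ over $J$, the sample and the coins. So the same is true for some fixed
$J$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $w^*$ minimize $F$ on the unit ball. Put $a_t=t/4$, $A_t=t(t+1)/8$ and
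$\delta_t=g_t-\nabla F(u_t)$. We have $w_t-u_t=(a_t/A_t)(v_t-v_{t-1})$ and
$a_t^2\le A_t/2$. Smoothness and convexity of $F$ therefore give
\[
A_t\,\err(w_t)~\le~A_{t-1}\,\err(w_{t-1})+a_t\nabla F(u_t)^\top(v_t-w^*)
+\tfrac14\|v_t-v_{t-1}\|^2~.
\]
The projection step and Young's inequality give, respectively,
\begin{align*}
a_tg_t^\top(v_t-w^*)&\le\tfrac12\|v_{t-1}-w^*\|^2-\tfrac12\|v_t-w^*\|^2-\tfrac12\|v_t-v_{t-1}\|^2~,\\
-a_t\delta_t^\top(v_t-w^*)&\le a_t\delta_t^\top(w^*-v_{t-1})+a_t^2\|\delta_t\|^2+\tfrac14\|v_t-v_{t-1}\|^2~.
\end{align*}
Summing over $t$,
\begin{equation}\label{eq:acc}
A_T\,\err(w_T)~\le~\frac12+\sum_{t=1}^T\Big(a_t\delta_t^\top(w^*-v_{t-1})+a_t^2\|\delta_t\|^2\Big)~.
\end{equation}

Consider the $\tau$ steps that use one batch, and condition on the earlier batches.
Replace one example of the batch by an independent copy, and mark the resulting
run with primes. Let $D_t=\max\{\|w_t-w_t'\|,\|v_t-v_t'\|/t\}$, which is zero
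before these steps. The updates give
\[
\|u_t-u'_t\|\le3D_{t-1}~,\qquad\|g_t-g'_t\|\le3D_{t-1}+2/b~,\qquad
D_t\le5D_{t-1}+2/b~.
\]
Hence $D_t\le s:=5^\tau/b$ throughout the $\tau$ steps.

Now $\delta_t$ is the average of $\nabla\ell(u_t,z)-\nabla F(u_t)$ over the examples
$z$ of the batch. Replace $(u_t,v_{t-1})$ by their values in the run where $z$ was
resampled. The term for $z$ then has mean zero given that run. The replacement
changes this term by $O(s)$, and $v_{t-1}$ by $O(ts)$. Therefore
\[
\|\E\delta_t\|\lesssim s~,\qquad\E[\delta_t^\top(w^*-v_{t-1})]\lesssim ts~.
\]
Resampling one example changes $\delta_t$ by $O(s)$, so the Efron--Stein inequality
gives $\E\|\delta_t\|^2\lesssim bs^2$. Substituting in \eqref{eq:acc},
\[
\E[\err(w_T)]~\lesssim~\frac1{T^2}+Ts+Tbs^2~\lesssim~
\frac1{n^2\tau^2}+\frac{n\tau\,25^\tau}b~\le~\frac2{n^2\tau^2}~,
\]
and $\tau\gtrsim\log(b/n^3)$. For a $\zeta$-accurate oracle, the same recursion
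shows that the output moves by at most $5^T\zeta$. \qed

\end{document}
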